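# Testing Edges by Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the truncations used to test an edge in a causal diagram with hidden variables need to be known. A truncation reweights the observed distribution by a factor read off a diagram. We let the data choose the weight instead, requiring only that none of its factors depends on both endpoints of the edge. Once the endpoints have enough values, such weights separate exactly the pairs that truncations separate, in almost every model of every diagram. We determine exactly how many values are enough. For an outcome without children, edge testing then becomes a single linear program, which checks whether certain convex hulls of conditional distributions meet. It needs no diagram and no propensities, and it is unaffected by arbitrary selection on the other variables. Finally, we characterize the diagrams in which these hulls also recover the interventional distribution that the truncations would have produced.

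## 1 Introduction

Constraint-based causal discovery infers that an edge is missing from an independence between its endpoints. With hidden variables, some of these independences appear only after the observed distribution is reweighted [Robins, 1986], [Verma and Pearl, 1990]. Shpitser, Richardson and Robins [2009] characterized the edges that can be tested this way and showed that *truncations*, divisions by conditional distributions, are sufficient. Their algorithm takes the truncations from a supergraph of the true diagram. With a view to discovery, they conjectured that independences found by searching over truncations arise only from missing edges.

Later work identified the pairs that no valid truncation sequence separates as the *densely connected* ones [Shpitser *et al.*, 2018], [Richardson *et al.*, 2023]. Evans [2018] proved that valid sequences give all equality constraints. Evans [2021] showed that a densely connected pair can have any joint distribution while remaining independent of the other variables. Statistical procedures for reweighted distributions assume that the weights are known, or are estimated from a known formula [Bhattacharya and Nabi, 2022], [Thams *et al.*, 2023], [Chen and Shpitser, 2026].

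We ask the converse of the sufficiency question. Can some other weight, chosen after seeing the distribution, separate a pair that truncations cannot? If not, we need not find the right truncations, but only check whether a suitable weight exists. The results above do not decide this. The existence of a weight is not an equality constraint, and it can hold on an open set of models in which the edge is present.

We show that the answer is governed by a sharp threshold on the numbers of values (Theorem 2). For a childless outcome we give a linear test and an explicit rank condition under which it is correct (Theorems 3 and 4). We then characterize when the unknown weights can be bypassed in identification as well (Theorem 5).

Unknown weights absorb unknown selection bias. The idea that constraints on a population can generically undo selection is due to Evans and Didelez [2015], who considered mainly conditional independence constraints. Armen and Evans [2018] studied selection in dags without hidden variables. Miao *et al.* [2018] test a causal null through linear relations among conditional distributions, using proxies of a confounder. We assume no proxies and no bound on the number of hidden values.

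## 2 An Example of Testing without Weights

Consider the Verma graph $X\to W\to Z\to Y$, $W\leftrightarrow Y$, with $X,W,Z$ binary. The absence of an edge between $X$ and $Y$ implies that, for both values of $x$,

$$\sum_w P(y|x,w,z)P(w|x)=P(y|do(z)).$$

Suppose units were sampled with unknown probabilities depending on $(x,w,z)$. Then $P(y|x,w,z)$ is available but $P(w|x)$ is not, so the constraint cannot be evaluated.

It still has a visible consequence. Fix $z$, and for each $x$ draw the segment joining $P(Y|x,w{=}0,z)$ to $P(Y|x,w{=}1,z)$ in the simplex of distributions of $Y$. The constraint says that the two segments meet. If $Y$ has many values, two segments in general position do not. Moreover, if they meet in a single point, that point is $P(Y|do(z))$.

### 2.1 A Spurious Weight

Now add the edge $X\to Y$ and let $Y$ be binary, with $P(Y{=}1|x,w,z)=0.2+0.1x+0.4w$. The segments are the overlapping intervals $[0.2,0.6]$ and $[0.3,0.7]$. Reweight so that $W=1$ has probability $1/2$ when $x=0$ and $1/4$ when $x=1$. This makes $X$ and $Y$ independent despite the edge. The overlap persists under small changes of the model, so no genericity assumption removes it. The number of values of $Y$ must therefore enter our results.

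## 3 Preliminaries

A *causal diagram* $G$ is a dag over observed variables $V$ and parentless hidden variables. Each $Z\in V$ has a finite number $d_Z\ge2$ of values. Observed nodes with a common hidden parent are *siblings*, and are joined by a bidirected edge.

For $C\subseteq V$, let $Pa(C)$ be the set of observed nodes with a child in $C$. This set may intersect $C$. The nodes of $C\setminus Pa(C)$ are the *sinks* of $C$. A nonempty set is *connected* if any two of its nodes are joined by a bidirected path inside it.

A *model* of $G$ consists of independent hidden variables with finitely many values, and a strictly positive probability table for each node. In the *uniform model* all tables are uniform. By splitting values, we can give all hidden variables any sufficiently large number $\ell$ of values. A property holds in *almost every model* if, for all sufficiently large $\ell$, it fails only on a Lebesgue null set of tables.

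Following Tian and Pearl [2002], let

$$Q[C]=\sum_u P(u)\prod_{Z\in C}P(z|pa(z),u).$$

This is a positive function of $C\cup Pa(C)$, with $Q[V]=P$ and $Q[\emptyset]=1$. Two standard facts follow from the definition.

* If $C$ and $E$ are disjoint and no bidirected edge joins them, then $Q[C\cup E]=Q[C]Q[E]$.
* If $Z$ is a sink of $C$, then $\sum_zQ[C]=Q[C\setminus\{Z\}]$.

**Definition 1 (dense connection)** *$X$ and $Y$ are densely connected if some connected set $C$ has all its sinks in $\{X,Y\}$ and satisfies $\{X,Y\}\subseteq C\cup Pa(C)$.*

This restates the definition of Shpitser *et al.* [2018]. Adjacent nodes are densely connected. The condition for testing $X\to Y$ in Theorem 4 of [Shpitser *et al.*, 2009] is that $X$ and $Y$ are not densely connected once the edge is removed. Deciding dense connection in the true diagram therefore decides every such edge.

**Definition 2 (weights)** *A weight is a positive function $\omega(v)$. It separates $X$ and $Y$ if they are independent, given some possibly empty set of other variables, in the distribution proportional to $\omega P$. It is $Y$-blind if it does not depend on $y$. It is split if it is the product of an $X$-blind and a $Y$-blind weight.*

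Some restriction is needed, since $1/P$ separates every pair. A sequence of truncations, none of which mentions both $X$ and $Y$, gives a split weight, whatever its length and whether or not it is causally valid.

Suppose for now that $Y$ has no children, and call $V'=V\setminus\{Y\}$ the *covariates*. For $A\subseteq V'$, let $S(A)$ be the largest connected set that contains $Y$ and has all its sinks in $A\cup\{Y\}$. It exists because such sets are closed under union, and it increases with $A$. Write $B(C)=(C\cup Pa(C))\setminus\{Y\}$.

We call $A$ *linked* if $A\subseteq B(S(A))$. In particular, $\{X\}$ is linked exactly when $X$ and $Y$ are densely connected. The next lemma puts the known sufficiency of truncations in the form we need.

**Lemma 1** *For each $A\subseteq V'$ there are sets $E_0,\dots,E_r\subseteq V'$, and a set $M_A\subseteq V'$ disjoint from $A\cup B(S(A))$, such that in every model the $Y$-blind weight $\omega_A=1/\prod_iQ[E_i]$ satisfies*

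$$\sum_{m_A}\omega_AP=Q[S(A)].$$

*Proof:* Let $S_0$ be the largest connected set containing $Y$, and $E_0=V\setminus S_0$. While $S_{i-1}$ has a sink $Z_i\notin A\cup\{Y\}$, let $S_i$ be the connected component of $Y$ in $S_{i-1}\setminus\{Z_i\}$, and let $E_i$ be the rest of $S_{i-1}\setminus\{Z_i\}$.

If $S(A)\subseteq S_{i-1}$, then $Z_i$ is neither a member nor a parent of $S(A)$, so $S(A)\subseteq S_i$. The process therefore stops at $S_r=S(A)$. Put $M_A=\{Z_1,\dots,Z_r\}$.

We have $\omega_AP=Q[S_0]/\prod_{j\ge1}Q[E_j]$ and $\sum_{z_i}Q[S_{i-1}]=Q[S_i]Q[E_i]$. Since $Q[E_j]$ does not depend on $z_i$ for $j\ge i$, summing over $z_1,\dots,z_r$ in order gives the result. □

Each $Q[E_i]$ is a product of conditionals of the kernel obtained at the preceding stage [Tian and Pearl, 2002], so $\omega_A$ is the weight of a truncation sequence. If $\{X\}$ is not linked, then $Q[S(\{X\})]$ does not involve $x$. In that case $\omega_{\{X\}}$ makes $X$ and $Y$ marginally independent.

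## 4 Edge Identification by Weights

In this section $X$ and $Y$ may have children. Our main tool perturbs an arbitrary model in a direction whose signs are known. It uses the parity construction that Evans [2018; 2021] applied at the uniform distribution.

Call a function of $C\cup Pa(C)$ *admissible* for $C$ if its sum over each sink of $C$ is zero.

**Lemma 2** *Let $C_1,\dots,C_n$ be connected sets with a node in common, and let $g_j$ be admissible for $C_j$. For every model and every sufficiently small $\epsilon>0$, there is a model of the same diagram in which, for all $E\subseteq V$,*

$$\tilde Q[E]=Q[E]+\epsilon\sum_{j:\,C_j\subseteq E}g_j\,Q[E\setminus C_j].$$

*Proof:* The admissible functions for $C$ are spanned by products of a zero-sum function $\alpha_Z(z)$ for each sink and an arbitrary function $\beta_Z(z)$ for each $Z\in Pa(C)$. For $Z\in C\cap Pa(C)$, choose a zero-sum $\alpha_Z$ with no zeros, and replace $\beta_Z$ by $\beta_Z/\alpha_Z$. Assign each $\beta_Z$ to a child of $Z$ in $C$. The product becomes $\prod_{Z\in C}g_Z(z,pa(z))$, with $\sum_zg_Z=0$. By repeating sets in the list, we may thus assume that each $g_j$ is such a product $\prod_{Z\in C_j}g_{j,Z}$.

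Choose a bidirected spanning tree of each $C_j$. For each edge $e$ of tree $j$, append an independent fair sign $\sigma_{j,e}$ to a common hidden parent of its endpoints. Add to the table of each observed node $Z$ the quantity

$$\sum_{j:\,Z\in C_j}\epsilon^{1/|C_j|}\,g_{j,Z}\prod_{e\ni Z}\sigma_{j,e}.$$

The tables remain normalized, and they are positive for small $\epsilon$.

Expand $\tilde Q[E]$. In each term, every node of $E$ contributes its old table or selects one index $j$. Averaging over the signs removes the term unless, for each $j$ and each edge of tree $j$, both endpoints select $j$ or neither does. So $j$ is selected by all of $C_j$ or by none of it. The sets share a node, so at most one index is selected. The surviving terms are those stated. □

Independence of $X$ and $Y$ consists of $(d_X-1)(d_Y-1)$ equations. We now show that for a densely connected pair, no family of weights with fewer parameters can solve them generically, whatever other constraints the diagram imposes. We use standard facts on semialgebraic sets [Bochnak *et al.*, 1998, Chapters 2 and 3].

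**Theorem 1** *Let $X$ and $Y$ be densely connected, and let $\mathcal W$ be a semialgebraic set of weights of dimension less than $(d_X-1)(d_Y-1)$. In almost every model, no weight in $\mathcal W$ separates $X$ and $Y$.*

*Proof:* Let $C$ be as in Definition 1. Let $\Gamma$ be the space of tables $g(x,y)$ with zero row and column sums. It has dimension $(d_X-1)(d_Y-1)$, and its elements are admissible for $C$. Fix a model and put $P_g=P+gQ[V\setminus C]$.

Fix a weight $\omega$, a conditioning set, and one value of that set. On this stratum, the $(x,y)$ margin of $\omega P_g$ is $m(x,y)+g(x,y)c(x,y)$, where $m$ and $c$ are positive and do not depend on $g$. Suppose this margin is positive and of rank one for both $g$ and $g'$. Then the difference of the two logarithms has the form $\alpha(x)+\beta(y)$, so

$$\sum_{x,y}(g-g')\,\big[\log(m+gc)-\log(m+g'c)\big]=0.$$

Each term is positive unless $g(x,y)=g'(x,y)$, so $g=g'$. (This is uniqueness of matrix scaling [Sinkhorn, 1967].)

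Hence the $g$ for which $P_g$ is positive and separated by a weight in $\mathcal W$ lie in finitely many semialgebraic images of subsets of $\mathcal W$. These have dimension less than $\dim\Gamma$. So for every model there are arbitrarily small $g$ for which $P_g$ is not separated.

Let $\mathcal Z_\ell$ be the real Zariski closure of the distributions of models with $\ell$ hidden values. These sets increase with $\ell$, and they are irreducible because they are parameterized by polynomials. They therefore equal a fixed $\mathcal Z$ for all large $\ell$. By Lemma 2, $P_{\epsilon g}\in\mathcal Z$ for all small $\epsilon>0$, and hence for all $\epsilon$.

Suppose that, for such an $\ell$, the separated models have positive measure. Being semialgebraic, they contain an open set. Choose a model in this open set at which the parameterization has rank $\dim\mathcal Z$, and whose distribution $P$ is a nonsingular point of $\mathcal Z$. Both conditions fail only on a proper algebraic subset of the parameters. By the submersion theorem, every point of $\mathcal Z$ near $P$ is separated. This includes $P_g$ for all small $g$, a contradiction. □

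For split and $Y$-blind weights this count is exact.

**Theorem 2** *Let $k$ be the number of joint values of $V\setminus\{X,Y\}$.*

*(a) Suppose $k(d_X+d_Y-1)<d_Xd_Y$. Then in almost every model of every diagram, some split weight separates $X$ and $Y$ if and only if they are not densely connected.*

*(b) Suppose $d_X(k-1)<(d_X-1)(d_Y-1)$. Then the same holds for $Y$-blind weights, in every diagram where $X$ is not a descendant of $Y$.*

*Whenever either inequality fails, the corresponding conclusion fails on a nonempty open set of models of a complete dag.*

*Proof:* Suppose the pair is not densely connected. In (a), we may assume by symmetry that $X$ is not a descendant of $Y$. Sum out the proper descendants of $Y$. In the remaining diagram $Y$ is childless and $\{X\}$ is not linked, so Lemma 1 supplies a $Y$-blind separating weight.

Suppose the pair is densely connected. Multiplying a weight by a function of $x$ and a function of $y$ does not affect separation. We may therefore normalize the weight to equal $1$ on one stratum $a_0$ of the other variables. The normalized families have dimension $(k-1)(d_X+d_Y-1)$ in (a) and $(k-1)d_X$ in (b). Under the stated inequalities, Theorem 1 applies.

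For sharpness, suppose the inequality fails. We first assign a stratum $a(x,y)$ to each cell so that every real table can be written as

$$\alpha_{a(x,y)}(x)+\beta_{a(x,y)}(y),\tag{1}$$

where in (b) all the $\beta_a$ must be equal. Regard cells as edges of the complete bipartite graph on the values of $X$ and $Y$. On a forest of cells, $\alpha(x)+\beta(y)$ can take arbitrary values.

For (a), the edges of a graph can be partitioned into $k$ forests if every set of $n\ge 2$ nodes spans at most $k(n-1)$ edges [Nash-Williams, 1964]. This holds here, since $ij/(i+j-1)$ is nondecreasing in $i,j\ge1$ and $d_Xd_Y\le k(d_X+d_Y-1)$. Give each forest its own stratum.

For (b), let $s=\max(d_Y-k,0)$. Failure of the inequality gives $d_Xs+1\le d_Y$. In row $i$, assign the columns $(i-1)s+1,\dots,is+1$ to $a_0$. These cells form a forest. At most $k-1$ cells remain in each row. Assign them to distinct other strata, so that each has its own free $\alpha_a(x)$.

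Now let $P^0$ be uniform on the triples $(x,y,a(x,y))$. The map

$$(\alpha,\beta)\mapsto\sum_ae^{\alpha_a(x)+\beta_a(y)}P^0(x,y,a)$$

sends $0$ to the uniform table, and by (1) its derivative there is onto. Both properties persist if we mix $P^0$ with a small amount of the uniform distribution, which gives a positive $P$. By the implicit function theorem, every distribution near $P$ can be reweighted in this way to have a uniform $(x,y)$ margin. In (b), dropping the factor $e^{\beta(y)}$ preserves independence. Every positive distribution comes from a model of the complete dag. □

Above the threshold, part (a) gives a strong form of the conjecture of Shpitser *et al.* [2009]. Outside one null set, no sequence of truncations that avoids mentioning both endpoints at once can separate an adjacent pair. This holds even if the replacement distributions are tuned to the data.

The criterion is also unchanged when $P$ is multiplied by a split weight. The same null set therefore serves for all selection mechanisms whose probability is a split weight.

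## 5 Necessity of Truncations

From now on $Y$ has no children. We call $P(Y|V')$ the *regression*. It is exactly what remains known under arbitrary positive selection on the covariates. We replace "almost every" by an explicit condition on its rank.

Let $L(P)$ be the span of the columns $P(\cdot,y)$, regarded as functions of $v'$. The *rank* of a model is $\dim L(P)$, which is also the rank of its regression. A *relation* is a function $c(v')$ with $\sum_{v'}c(v')P(v',y)=0$ for all $y$.

For $A\subseteq V'$, let $H_A$ be the space of functions of $A$ that sum to zero over each variable of $A$, with $H_\emptyset$ the constants. These spaces form an orthogonal decomposition of all functions of $v'$. Define

$$\rho=\sum_{A\text{ linked}}\dim H_A=\sum_{A\text{ linked}}\ \prod_{Z\in A}(d_Z-1).$$

This number does not depend on $d_Y$. For connected $C\ni Y$, let $F(C)$ be the space of functions of $B(C)$ that sum to zero over each sink of $C$ other than $Y$. If $A$ is linked, then $H_A\subseteq F(S(A))$.

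**Theorem 3** *(a) Every model has rank at most $\rho$. We say it has full rank if equality holds.*

*(b) In every model, the sum $L^*=\sum_{A\text{ linked}}H_A\,Q[V\setminus S(A)]$ is direct.*

*(c) In a full rank model, $L(P)=L^*$, and $F(C)\,Q[V\setminus C]\subseteq L(P)$ for every connected $C\ni Y$.*

*(d) If $d_Y\ge\rho$, then almost every model has full rank, and its relations are exactly the sums of the truncation relations $f\omega_A$, where $f\in H_A$ and $A$ is not linked.*

The linked sets, with $Y$ added, are the parameterizing sets of [Evans, 2018] that contain $Y$. Thus $\rho$ agrees with the parameter count of Evans and Richardson [2019], and (b) is analogous to the tangent space decomposition of Wei [2026]. What we need is this particular spanning set, because $fQ[V\setminus C]$ has the same signs as $f$.

*Proof:* (a) Let $A$ be unlinked and $f\in H_A$. Some variable of $A$ does not occur in $Q[S(A)]$, so Lemma 1 shows that $f\omega_A$ is a relation. In the uniform model each $\omega_A$ is constant, so bases of the unlinked $H_A$ give independent relations spanning a space of codimension $\rho$. These relations are rational in the tables, so they remain independent almost everywhere, for each $\ell$. The rank is thus at most $\rho$ almost everywhere, and by continuity of minors everywhere.

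(b) Define $\tau_A\phi=\sum_{m_A}\omega_A\phi$. Let $C\ni Y$ be connected and $f\in F(C)$. Apply Lemma 2 to $f\eta$, where $\eta(y)$ is a nonzero zero-sum function. This leaves $\omega_A$ unchanged, since no $E_i$ contains $Y$. Comparing Lemma 1 in the two models gives

$$\tau_A\big(fQ[V\setminus C]\big)=\begin{cases}fQ[S(A)\setminus C]&\text{if }C\subseteq S(A),\\0&\text{otherwise.}\end{cases}\tag{2}$$

Let $\phi=\sum_{A\text{ linked}}f_AQ[V\setminus S(A)]$, with $f_A\in H_A$ not all zero. If $S(A)$ is minimal under inclusion among the sets with $f_A\ne0$, then

$$\tau_A\phi=\sum_{A':\,S(A')=S(A)}f_{A'}\ne0.\tag{3}$$

In particular $\phi\ne0$.

(c) Split each value $y$ into two equally likely values $(y,+)$ and $(y,-)$. Apply Lemma 2 to $f\eta$, with $f\in F(C)$ and $\eta(y,\pm)=\pm1$. The new model has columns $P(\cdot,y)/2\pm\epsilon fQ[V\setminus C]$. Their span contains both $L(P)$ and $fQ[V\setminus C]$, and by (a) it has dimension at most $\rho$. So $fQ[V\setminus C]\in L(P)$. Hence $L^*\subseteq L(P)$, and (b) gives equality.

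(d) Let $1,f_1,\dots,f_{\rho-1}$ be a union of bases of the linked $H_A$. In the uniform model every $Q[E]$ is constant. By Lemma 2, for small $\epsilon$ there is a model with uniform covariates and regression

$$R(y|v')=\frac1{d_Y}+\epsilon\sum_{j<\rho}f_j(v')\,(1_{y=j}-1_{y=\rho}).\tag{4}$$

This model has rank $\rho$. For large $\ell$, some minor of order $\rho$ is therefore a nonzero polynomial in the tables, and so almost every model has full rank. The statement about relations follows from the dimension count in (a). □

For a value $x$ of a covariate $X$, let $K_x$ be the convex hull of the distributions $P(Y|v')$ with $v'$ consistent with $x$. The following algorithm checks whether these hulls have a common point.

> function **Hull-Test**$(P(Y|V'),X)$
>
> INPUT: a regression $P(Y|V')$, a covariate $X$.
>
> OUTPUT: **SEPARABLE** or **CONNECTED**.
>
> 1. Form the linear program in $c(v')\ge0$ and a distribution $\mu(y)$ which requires $\sum_{v':X=x}c(v')P(y|v')=\mu(y)$ for all $x,y$.
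> 2. If it is feasible, return **SEPARABLE**.
> 3. Otherwise, return **CONNECTED**.

**Theorem 4** *(a) If $X$ and $Y$ are not densely connected, **Hull-Test** returns **SEPARABLE** in every model.*

*(b) If they are densely connected, the hulls $K_x$ are pairwise disjoint in every full rank model, so it returns **CONNECTED**.*

*(c) If they are densely connected, $X$ is binary and $d_Y<\rho$, then for all large $\ell$ a $Y$-blind weight makes them independent in a nonempty open set of models.*

For a binary covariate densely connected to $Y$, the test is thus correct almost everywhere exactly when $d_Y\ge\rho$.

*Proof:* (a) Under the weight $\omega_{\{X\}}$, the distribution of $Y$ given $x$ lies in $K_x$ and does not depend on $x$.

(b) For $x_0\ne x_1$, let $f=1_{x_0}-1_{x_1}$. By Theorem 3(c), some function $\gamma$ satisfies

$$\sum_y\gamma(y)P(v',y)=f\,Q[V\setminus S(\{X\})].$$

The mean of $\gamma(Y)$ is then positive throughout $K_{x_0}$ and negative throughout $K_{x_1}$.

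(c) Take a full rank model with an outcome $Y^*$ that has $\rho$ values. The vectors orthogonal to $P(Y^*|x_0)-P(Y^*|x_1)$ form a space of dimension at least $\rho-1\ge d_Y$ which contains the all-ones vector. This space therefore contains $d_Y$ linearly independent positive vectors whose sum is the all-ones vector. Use them as a table $P(y|y^*)$, and compose it with the table of $Y^*$. The result is a model of $G$ of rank $d_Y$ in which $X$ and $Y$ are independent.

In this model the map $c\mapsto\sum_{v'}c(v')P(v',\cdot)$ is onto, and its kernel contains $1_{x_0}/P(x_0)-1_{x_1}/P(x_1)$. Every nearby model therefore has a relation $c$ with the same signs. The weight $|c|$ makes $X$ and $Y$ independent. □

The test has a finite sample version. Suppose each of the $m$ covariate cells has at least $n$ independent observations of $Y$, and order the values of $Y$. With probability at least $1-\alpha$, all the empirical distribution functions are within $t=\sqrt{\log(2m/\alpha)/(2n)}$ of the true ones [Massart, 1990]. The same then holds for their convex combinations. Requiring the cumulative sums in line 1 to agree only within $t$ gives a test of level $\alpha$, however extreme the truncation weights may be.

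## 6 Recovery of the Witness

Let $T=S(\emptyset)$, the maximum ancestral confounded set of $Y$ used by Shpitser *et al.* [2009]. Its only sink is $Y$, so $B(T)=Pa(T)$. For a value $b$ of $Pa(T)$, define the *witness*

$$q(y|b)=Q[T]/Q[T\setminus\{Y\}].$$

This is the distribution of $Y$ given the rest of $T$, when the parents of $T$ outside $T$ are set by intervention. If $T=\{Y\}$, it is $P(y|do(pa(y)))$.

Graphical criteria for recovery from selection bias ask for recovery in every model [Correa *et al.*, 2019]. That is impossible even in Section 2, where the two segments coincide if $X$ has no effect on $W$. We ask instead for recovery in every full rank model.

Let $N$ be the set of covariates not densely connected to $Y$, and write $S(W)$ for $S(\{W\})$. Let $K_b$ and $K_{b,x}$ be the hulls of the distributions $P(Y|v')$ consistent with the subscripts.

**Theorem 5** *Suppose $d_Y\ge\rho$ and each variable in $N$ has at least three values. The following are equivalent.*

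*(i) Any two full rank models of $G$ with the same regression have the same witness.*

*(ii) For every sibling $W$ of $T$ outside $T$, the set $S(W)$ has a member, a parent or a sibling in $N$.*

*When they hold, $q(\cdot|b)$ is, in every full rank model, the only point common to $K_b$ and all the $K_{b,x}$ with $x$ a value of some $X\in N$.*

*Proof:* Assume (ii), and fix a full rank model. For $X\in N$ we have $S(X)=T$. Lemma 1, applied to $A=\emptyset$ and $A=\{X\}$, shows that $q(\cdot|b)$ lies in all the hulls. It remains to prove uniqueness.

Let $L_0$ be the span of those elements of $L(P)$ that vanish on some slice $\{X=x\}$ with $X\in N$. We claim that $\phi=fQ[V\setminus S]\in L_0$ whenever $A$ is linked, $f\in H_A$ and $S=S(A)\ne T$. We use downward induction on $|S|$.

Since $S$ is connected, it contains a sibling $W$ of $T$ outside $T$. Every sink of $S\cup S(W)$ is a sink of $S$, so $S(W)\subseteq S$ by maximality. By (ii), some $X\in N$ lies in $B(S)$ or is a sibling of $S$.

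Suppose first that $X\in B(S)$. Then $F(S)$ is spanned by products whose factor in $x$ is an indicator or, if $X$ is a sink of $S$, a difference of two indicators. Each such factor has a zero, since $d_X\ge3$. Theorem 3(c) gives $\phi\in L_0$.

Otherwise $X\notin B(S)$ is a sibling of some $Z\in S$. Fix a value $x_1$ and a small $\delta>0$, and modify the construction of Lemma 2 for $f\eta$ as follows. Append one more fair sign $\sigma$ to a common hidden parent of $X$ and $Z$. Replace the table $p_X$ of $X$ by $p_X+\delta\sigma(1_{x_1}-p_X)$, and multiply the quantity added to the table of $Z$ by $1+\sigma/\delta$.

Averaging over $\sigma$ turns the new table of $X$ into $1_{x_1}$ in the terms where $Z$ selects an index, and into $p_X$ in the others. Thus $\tilde Q[E]-Q[E]$ becomes $\epsilon f\eta\,1_{x_1}Q[E\setminus(S\cup\{X\})]$ when $E\supseteq S\cup\{X\}$, and is as before for all other $E$. The proof of Theorem 3(c) now gives

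$$\phi'=f\,1_{x_1}\,Q[V\setminus(S\cup\{X\})]\in L(P),$$

and so $\phi'\in L_0$. The proof of (2) gives $\tau_{A'}(\phi-\phi')=0$ unless $S(A')\supseteq S\cup\{X\}$. By (3), every minimal set in the expansion of $\phi-\phi'$ in $L^*$ contains $S\cup\{X\}$, and hence so does every set in it. By induction $\phi-\phi'\in L_0$, which proves the claim.

Now let $\mu$ lie in all the hulls. Since $\mu$ is a mixture of the $P(Y|v')$, the mean of $\gamma(Y)$ under $\mu$ is a linear functional of $\sum_y\gamma(y)P(\cdot,y)\in L(P)$. This functional vanishes on $L_0$, and on every element that vanishes on the slice $b$. By the claim and Theorem 3(c), it is determined by its value at $1_bQ[V\setminus T]$. Any two such $\mu$ are therefore proportional, and hence equal. This proves the last statement and (i).

Conversely, suppose (ii) fails at $W$, and put $S=S(W)\supseteq T\cup\{W\}$. We first show that a set $A$ is linked if and only if $A\cup\{W\}$ is. The forward implication follows from monotonicity. For the reverse, we use the fact that a densely connected covariate $Z$ with no child in $T$ belongs to $S(Z)$. Indeed, otherwise $S(Z)=T$ and $Z\notin B(T)$.

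Let $A\cup\{W\}$ be linked, and put

$$D=S(A\cup\{W\})\setminus S,\qquad C=D\cup S(A\cup D).$$

Each connected component of $D$ contains a sibling $Z$ of $S$. This node is densely connected to $Y$, and by maximality of $S$ it has no child in $S$. Hence $Z\in S(Z)\subseteq S(A\cup D)$. It follows that $C$ is connected.

Suppose $C$ has a sink $Z\notin A\cup\{Y\}$. Then $Z\in D$, so $Z$ has a child in $S\cup D$. It has none in $D\cup T\subseteq C$, so it is a parent of $S$ with no child in $T$. It is therefore densely connected to $Y$ and belongs to $S(Z)$. But $S\cup S(Z)$ is connected with sinks in $\{W,Y\}$, which forces $Z\in S$, a contradiction.

Hence $D\subseteq C\subseteq S(A)$. Each $Z\in A$ lies in $B(D)$ or in $B(S)$. In the first case $Z\in B(S(A))$. In the second it is densely connected to $Y$, so $Z\in B(S(Z))\subseteq B(S(A))$. Thus $A$ is linked.

Consequently $H=\bigoplus_{A\text{ linked}}H_A$ is closed under multiplication by functions of $w$. Modify the uniform model so that $W$ has a positive distribution $\pi$ regardless of its parents. Each $Q[E]$ is then proportional to $1$ or to $\pi$. So $L^*\subseteq H$, with equality by Theorem 3(b).

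In particular $\pi f_j\in L^*$ for every $f_j$ in (4). By Lemma 2, for small $\epsilon$ there is a model with distribution proportional to $\pi(w)R(y|v')$. It has full rank.

As a sibling of $T$, the node $W$ belongs to $M_\emptyset$ and to none of the corresponding $E_i$. Thus $\omega_\emptyset$ is constant in this model. Choosing $f_1\in H_{\{W\}}$ in (4), Lemma 1 gives

$$q(1|b)=\frac1{d_Y}+\epsilon\sum_w\pi(w)f_1(w).$$

Two choices of $\pi$ with different means of $f_1$, and a common small $\epsilon$, give the same regression and different witnesses. So (i) fails. □

Three values were needed only when $X$ was a sink of $S$. If every $S(W)$ in (ii) has a parent in $N$, recovery therefore holds for binary covariates too.

We illustrate with two diagrams whose covariates are binary. In the Verma graph, the unlinked sets are $\{X\}$ and $\{X,Z\}$, so $\rho=6$. The set $S(W)=\{W,Y\}$ has the parent $X\in N$. With six outcome values, the segments of Section 2 therefore meet only at $P(Y|do(z))$ in almost every model.

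Now take the chain $A\to B\to C\to D\to Y$, with $A$ a sibling of $C$, $D$ and $Y$. Lemma 1 separates $B$ from $Y$ by two nested truncations. The linked sets are $\emptyset$, $\{D\}$ and those containing $A$, so $\rho=10$ and $N=\{B,C\}$. In every full rank model, **Hull-Test** finds $N$ without the diagram. Since $B$ is a parent of $S(A)=\{A,C,D,Y\}$, the hulls also give $P(Y|do(d))$, although neither truncation is ever computed.

## Conclusion

We have shown that, above a sharp threshold on the numbers of values, freely chosen split weights separate the same pairs as truncations. Below it, they can erase edges on open sets of models. For a childless outcome of full rank, dense connection is decided by a linear program on the regression alone, and a graphical condition characterizes when the regression also determines the witness.

The price of not knowing the weights is a rich outcome, since $\rho$ can be exponential in the number of covariates. We have not given an efficient algorithm for finding split weights, which is a bilinear problem. We also leave open whether condition (ii) of Theorem 5 is always sufficient when the covariates are binary.
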